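# Concurrent Disjoint Set Union with DCAS and Private Coins: Linear Speed-Up When m ≥ np^ε

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized linearizable algorithm for disjoint set union on an asynchronous parallel random access machine with double compare-and-swap (DCAS). The scheduler may watch the shared memory and choose the operations adaptively, but it sees neither the private state of a process nor which cells the process reads. For $n$ elements, $m$ operations, and $p$ processes, where $2\le p\le n\le m$ and $m$ is given in advance, the expected total work is

$$O\left(m\left(\alpha\left(n,\frac mn\right)+\log\left(1+\frac{\log p}{\log(m/n+1)}\right)\right)\right).$$

The price of concurrency is thus $O(\log\log p)$ per operation on every instance, where the algorithms of Jayanti and Tarjan pay up to $\Theta(\log p)$. If $m\ge np^{\varepsilon}$ for a fixed $\varepsilon>0$, the work is $O(m\alpha(n,m/n))$, the sequential bound. In this model and range, this gives the linear speed-up that Anderson and Woll asked for. The algorithm is wait-free in expectation and uses a zero-initialized address space of polynomial size.

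## 1 Introduction

In the *disjoint set union problem*, $n$ elements start in singleton sets. The operation UNITE$(x,y)$ merges the sets of $x$ and $y$, and SAMESET$(x,y)$ reports whether these sets are equal. One process can do $m\ge n$ operations in $O(m\alpha(n,m/n))$ time, where $\alpha$ is an inverse of Ackermann's function [Tar75].

Anderson and Woll [AW91] asked whether $p$ asynchronous processes can achieve linear speed-up, or something close to it. The speed-up is linear if the *total work*, the number of steps taken by all processes together, stays within a constant factor of the sequential bound.

Jayanti and Tarjan [JT16] came close. They combined randomized linking with path splitting and, under an independence assumption, obtained expected work

$$\Theta\left(m\left(\alpha\left(n,\frac m{np}\right)+\log\left(\frac{np}m+1\right)\right)\right).\tag{1}$$

Later work [JTB19, JT21] attains (1) by randomized linking by rank, and also deterministically using DCAS. It shows that (1) is optimal for a class of *symmetric* algorithms. For general algorithms, Jayanti, Tarjan, and Boix-Adserà [JTB19] proved a lower bound of $\Omega(m(\alpha(n,m/n)+\log\log(np/m+1)))$. The wake-up argument behind it lets the scheduler inspect pending instructions before ordering them. Jayanti [Jay22] lists improving the lower or the upper bound as an open problem.

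The logarithm in (1) is $\Theta(\log p)$ even for $m=np^{0.99}$. We show that it can be reduced exponentially, and removed entirely for $m\ge np^{\varepsilon}$, if the scheduler is *blind* to the private state of the processes. Section 2 gives the precise model.

**Theorem 1.1.** *Given $2\le p\le n\le m$, there is a randomized set union algorithm that uses read, write, CAS, and DCAS on polynomially many zero-initialized words of $O(\log n)$ bits and is linearizable in every execution. Against any blind scheduler it is wait-free in expectation, and its expected work on $m$ operations is*

$$O\left(m\left(\alpha\left(n,\frac mn\right)+\log\left(1+\frac{\log p}{\log(m/n+1)}\right)\right)\right).$$

The logarithm in (1) comes from latency. If $p$ processes in lockstep each follow $d$ pointers, they do $pd$ work. Sharing out a parallel computation of depth $d$ seems no better, because a process must read one level before it can write the next.

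Our main idea is to omit the read. A process picks a random gate of a circuit, *guesses* an input of the gate, and issues a DCAS that checks the guess and advances the gate. A blind scheduler cannot put these instructions in a bad order. A signal can therefore cross the whole circuit while each process takes only a constant number of steps. We apply such a circuit to a sparse random sample of the pending UNITEs.

The other ingredients are known:

- helping [Her91];
- choosing tasks at random to simulate a PRAM [MPS92];
- processing unions in batches by parallel connectivity [STTW16];
- relabeling the smaller of two sets [AHU74];
- approximate counting [Mor78];
- the sampling argument of Karger, Klein, and Tarjan [KKT95].

The lowest and highest tiers of our data structure come from [JT21].

Section 2 states the model. Section 3 explains evaluation by guessing. Section 4 presents the algorithm and proves it correct. Section 5 bounds the work, Section 6 chooses the parameters, and Section 7 discusses what remains open.

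## 2 The Model and a Known Algorithm

A *step* consists of one shared-memory instruction and $O(1)$ local instructions, which may include drawing a random word. Words have $O(\log n)$ bits. The shared memory has $n^{O(1)}$ cells, initially zero, and we allow $O(n)$ sequential preprocessing.

The instruction CAS$(x,a,a')$ replaces the value of cell $x$ by $a'$ if it equals $a$. The instruction DCAS$(x,a,a';\,y,b,b')$ sets $x$ to $a'$ and $y$ to $b'$ if $x=a$ and $y=b$. Both are atomic and report whether they succeeded.

A *scheduler* decides which process takes each step and which operations are invoked. It may stop a process forever. It is *blind* if its decisions depend only on its own past decisions and coins, the past and present contents of shared memory, and the invocations and returns so far. It does not see the coins of a process or the addresses the process reads. Every schedule fixed in advance is blind. We make no assumption about the linearization order.

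An algorithm is *linearizable* if every operation appears to take effect at one moment between its invocation and its return [HW90]. It is *wait-free in expectation* if the expected number of steps of each operation is bounded by a function of $n$ and $p$, whatever the other processes do.

We use the following result.

**Theorem 2.1** ([JT21]). *For $2\le p\le n\le m$, linking by rank via DCAS with two-try splitting is a deterministic, linearizable, bounded wait-free implementation of* UNITE *and* SAMESET. *Its total work is $O(m(\alpha(n,m/(np))+\log(np/m+1)))$.*

That algorithm treats all elements alike and never touches an element that no operation has mentioned. So in its bound $n$ may be replaced by any $n'$ with $p\le n'\le m$ that bounds the number of elements mentioned. Recall that $\alpha$ is non-decreasing in its first argument and non-increasing in its second.

We write $\lg$ for the base-two logarithm and put $\ell=\lceil\lg p\rceil+1$. Our algorithm has two parameters: an integer $h\ge0$, and a power of two $\sigma$ with $2\le\sigma\le p$.

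## 3 Evaluating Circuits by Guessing

The processes cooperate on a sequence of *phases*. A shared word *control* identifies the current phase and never repeats a value. Each phase has a list of *rules*. A rule consists of $O(1)$ reads followed by one DCAS, and can be computed from its index in $O(1)$ steps. We add rules that do nothing to make their number a power of two. Here a CAS counts as a DCAS.

**Algorithm 1:** Help the current phase.

```
1: procedure HELP
2:     c ← control
3:     choose a rule of phase c uniformly at random
4:     do its reads, padded with dummy reads to a fixed number
5:     do its DCAS, or a dummy step if it has none
```

A call of HELP is *timely* if *control* still equals $c$ just before line 5. Otherwise it is *late*.

A *working phase* is specified by a set of *tasks* and a circuit of fan-in two over the alphabet $\{0,\dots,\sigma-1\}$. Each task and each gate has a cell, called its *wire*, which is initially *blank* and is written in no other phase. The task wires are the inputs of the circuit. Every wire has a path to a designated last gate. We ensure this by adding a balanced binary tree of gates, and in most phases that tree is the whole circuit. The rules are as follows.

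**Ordinary tasks.** An ordinary task reads $O(1)$ cells. It computes a value $a$ for its wire $w$, and possibly a new value for one other cell $z$, its *destination*, whose old value it also reads. Its rule ends with

$$\mathrm{DCAS}(w,\mathit{blank},a;\ z,\mathit{old},\mathit{new}),$$

or with a CAS on $w$ if it has no destination. We require that nothing but the task itself changes its destination during the phase, and that the other cells it reads do not change during the phase.

**Claims.** A claim is a task that reads $O(1)$ unchanging cells to determine a number $i\ne0$ and a pair of cells *taken* and *name*, both initially zero. Several claims may share a pair. A claim with wire $w$ has two rules:

$$\mathrm{DCAS}(\mathit{taken},0,1;\ \mathit{name},0,i),\qquad \mathrm{DCAS}(\mathit{taken},1,1;\ w,\mathit{blank},1).$$

**Gates.** Consider a gate with wire $w$, input wires $u,v$, and function $f$. For all letters $a,b$ it has the rules

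$$\mathrm{DCAS}(u,a,a;\ w,\mathit{blank},\mathit{half}(a)),\qquad \mathrm{DCAS}(v,b,b;\ w,\mathit{half}(a),f(a,b)).$$

The symbols *blank* and $\mathit{half}(a)$ are distinct from the letters. These rules read no wire before their DCAS.

**Closing.** Let $w$ be the wire of the last gate, and let $c'$ be the phase that follows $c$. For each letter $a$ there is a rule $\mathrm{DCAS}(w,a,a;\ \mathit{control},c,c')$.

A phase with $G$ wires has $O(\sigma^2G)$ rules.

**Lemma 3.1.** *When a working phase ends, each ordinary task has been done exactly once, each name cell holds the number of one of its claims, and each gate holds its correct value. Late calls change nothing.*

*Proof.* A letter in a wire is never replaced. By induction on the steps, a gate receives a letter only after both its inputs have, and the letter is the correct one. So when the phase ends, every wire holds a letter and every *taken* cell of the phase holds 1. From then on every DCAS of the phase fails.

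A successful DCAS therefore belongs to a timely call, which did all its reads during the phase. The rule of an ordinary task succeeds only once, since it needs a blank wire. A *taken* cell becomes 1 only when a claim writes the corresponding *name*. □

The *revealed history* at a given time consists of the decisions and coins of the scheduler and all random words drawn so far, except those of calls of HELP that have not executed line 5. An excepted word has affected neither the memory nor the number of steps taken by its process. Hence the revealed history determines all that a blind scheduler has seen, and conditioned on it the excepted words are independent and uniform.

**Lemma 3.2.** *Consider a working phase with $R$ rules and a circuit of depth $D$. Conditioned on the revealed history at its start, the expected number of its timely calls is at most $(2D+3)R(1+\ln R)$.*

*Proof.* Order the timely calls by their executions of line 5. The revealed history determines whether the next step is such an execution. So the rule of each timely call is uniform, given those of the earlier ones.

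Cut the sequence into *sweeps*, each a shortest segment that contains every rule. By the coupon collector's bound, a sweep has expected length at most $R(1+\ln R)$.

The first timely call of the rule of an ordinary task succeeds, because nothing it read has changed. Thus after one sweep all ordinary tasks are done and all *taken* cells hold 1. After two sweeps all task wires hold letters. Once both inputs of a gate hold letters, two more sweeps give the gate a letter. Once the last gate has a letter, one more sweep ends the phase. □

The bound does not depend on $p$. Moreover, each process makes at most one late call per phase, however deep the circuit is.

## 4 Set Union via Sampled Batches

The data structure has three tiers. The bottom tier combines elements into trees of rank at most $h$. A root of rank $h$ is a *unit*. The middle tier combines units into *groups*. A group is *large* if it has at least $p^2$ units, and *small* otherwise. The top tier, TOP, runs the algorithm of Theorem 2.1 on the names of large groups.

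A unit remains a root forever. A large group keeps its name and its members forever, though it may gain more members.

### 4.1 The bottom tier

This tier is linking by rank via DCAS [JT21], stopped at rank $h$. The word *node*$[x]$ holds the parent and rank of $x$, initially $(x,0)$. The function ROOT$(x)$ follows parents from $x$ until it reads a word *node*$[u]=(u,r)$, and returns $(u,r)$. The value returned by a UNITE is ignored.

**Algorithm 2:** Do the operation *op*, which is UNITE or SAMESET.

```
 1: procedure OPERATE(op, x, y)
 2:     while true do
 3:         (x, r) ← ROOT(x);  (y, r') ← ROOT(y)
 4:         if x = y then return true
 5:         if r = r' = h then return MIDDLE(op, x, y)
 6:         if op = SAMESET then
 7:             if node[x] = (x, r) then return false
 8:         else
 9:             if r > r' then swap (x, r) with (y, r')
10:             if r < r' and CAS(node[x], (x,r), (y,r)) then return true
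11:             if r = r' and DCAS(node[x], (x,r), (y,r);
                                   node[y], (y,r), (y,r+1)) then return true
```

**Lemma 4.1.** *There are at most $N=n/2^h$ units. Each operation takes $O(h+1)$ steps outside* MIDDLE.

*Proof.* Ranks never decrease, are at most $h$, and strictly increase along parent pointers. By induction, a root of rank $r$ has at least $2^r$ elements in its tree. This gives the first claim.

If an iteration does not return, then one of its two roots has gained rank or acquired a parent. So $r+r'$ is larger in the next iteration. There are thus at most $2h+1$ iterations, and together they follow at most $2h$ pointers. □

### 4.2 Groups and versions

The groups change in *batches*, numbered from 1. *Version* $v$ is the partition into groups after batch $v$. In version 0, each potential unit $x$ is alone in a group named $x$. The word *control* holds the number $t$ of the first unfinished batch, its phase, and its size once that is known. The *current* version is $t-1$.

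A batch *moves* some small groups into other groups, which keep their names. We store the following data.

- *label*$[x]=(a,b,t)$ says that the latest move of $x$ was from group $a$ to group $b$, in batch $t$. Initially it is $(x,x,0)$.
- *joined*$[a][x]$ is the batch that moved $x$ into $a$, or 0 if there is none.
- *big*$[a]$ is the batch that made $a$ large, or 0 if there is none. Thus $a$ is large in version $v$ exactly when $0<\mathit{big}[a]\le v$.
- *size*$[a]$ is the size of $a$, capped at $p^2$.
- *member*$[a][0],\mathit{member}[a][1],\dots$ lists the units of $a$, while $a$ is small.

**Algorithm 3:** The middle tier.

```
 1: procedure VIEW(x)
 2:     v ← the current version, read from control
 3:     (a, b, t) ← label[x]
 4:     if t ≤ v then return (b, v) else return (a, t − 1)

 5: procedure MIDDLE(op, x, y)
 6:     posted ← false
 7:     while true do
 8:         (a, v) ← VIEW(x)
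 9:         if a is small in version v then
10:             if y = a or 0 < joined[a][y] ≤ v then return true
11:         else
12:             (b, v') ← VIEW(y)
13:             if b is large in version v' then return TOP(op, a, b)
14:         if op = SAMESET then return false
15:         if posted then take a dummy step else posted ← OFFER(x, y)
16:         HELP
```

Two units are *resolved* in a version if they are in the same group or both are in large groups. This is an equivalence relation, and it only coarsens from one version to the next. An operation in MIDDLE is resolved if its two units are.

### 4.3 Posting requests

A UNITE tries to post its pair $(x,y)$ as a *request*. It succeeds only with small probability, so that batches are cheap on average. The attempt must be a single step that relies on no earlier read, since any number of batches may pass between two steps of a process.

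There are two *buffers*, and batch $t$ uses buffer $t\bmod2$. For $0\le e<k$, *level* $e$ of a buffer consists of the slots numbered $2^e,\dots,2^{e+1}-1$. A word *door* $=(\pi,e)$, initially $(1,0)$, says that buffer $\pi$ is being filled at level $e$. The door is *shut* if $e=k$, and *open* otherwise. The number $k$ and the probability $\rho$ are fixed in Section 5.

**Algorithm 4:** Try to post a request. This takes one step in all cases.

```
1: procedure OFFER(x, y)
2:     choose π ∈ {0, 1} and e ∈ {0, …, 1/(2ρ) − 1} uniformly
3:     if e ≥ k then take a dummy step and return false
4:     choose a slot i of level e uniformly
5:     if i = 2^e then e' ← e + 1 else e' ← e
6:     return DCAS(door, (π,e), (π,e'); slot[π][i], empty, (x,y))
```

Level 0 has only one slot. Hence the buffer being filled is nonempty exactly when the level of the door is positive.

### 4.4 Processing a batch

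Batch $t$, with $\pi=t\bmod 2$, begins with a *waiting phase*. This phase has one rule for each $e\in\{1,\dots,k\}$. The rule is a DCAS that changes *door* from $(\pi,e)$ to $(1-\pi,0)$ and advances *control* from this phase to the next, recording the *size* $s=2^{e+1}$ of the batch. Late calls again change nothing.

All requests of the batch are now in slots numbered below $s$, and no more can arrive. Our choice of $k$ will give $s\le4p$. Each slot has two *positions*, one for each unit of its request, and we number the positions by positive integers. The following working phases come next.

1. **Copy.** For each position, a task records the current group of the unit there, or records that the slot is empty.

2. **Name.** For each nonempty position $i$, with recorded group $a$, there is a claim with number $i$ on the pair *taken*$[t][a]$, *name*$[t][a]$. This gives the groups of the batch distinct *short names* of $O(\ell)$ bits. The full name is the group recorded at that position. Other tasks empty the slots.

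3. **Plan.** For each position, tasks put the bits of the short name and capped size of its group on wires. A circuit computes the *plan* defined below. The plan consists of $O(s)$ records of $O(\ell)$ bits, which the circuit outputs as base-$\sigma$ digits.

4. **Pack.** In each of $O(\log(1+\ell/\lg\sigma))$ phases, tasks concatenate adjacent pieces of each record in pairs and write the results to new cells. Afterward each record occupies one word.

5. **Move.** Tasks update *label*, *joined*, *member*, *size*, and *big* according to the plan, with one task for each cell to be changed. Closing this phase *commits* the batch: version $t$ becomes current, and the waiting phase of batch $t+1$ begins.

Let $\Phi$ be the number of phases in a batch, including the waiting phase. Then

$$\Phi=O\left(\log\left(1+\frac{\log p}{\log\sigma}\right)\right).\tag{2}$$

**The plan.** Form a multigraph whose vertices are the groups of the batch and whose edges are its requests. Identify all large groups to one vertex, and take a spanning forest $F$ of the result. When the identification is undone, $F$ is a forest with at most one large group in each tree.

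The *target* of a tree is its large group if it has one, and otherwise a group of maximum size. Every other group in the tree is moved to the target. The plan lists the moves in order of non-increasing size $w_1\ge w_2\ge\cdots$. The record of a move gives:

- the short names of the group and its target;
- the size of the group and the new capped size of the target;
- the offset of the group in the target's member list, if the target stays small;
- whether this is the first listed move to that target.

The first listed move to a target is responsible for its *size* and *big* cells. One more record gives the least power of two $\overline W\ge\max\{1,W\}$ and its logarithm, where $W=\sum_iw_i$.

**Lemma 4.2.** *The working phases of a batch have $(s+W)\ell^{O(1)}$ wires in all, and each has depth $\ell^{O(1)}$. Their rules can be computed in $O(1)$ steps from tables that depend only on $s$, $p$, and $\sigma$ and can be built in $s\ell^{O(1)}$ time.*

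*Proof.* A spanning forest and the components of a graph of size $O(s)$ can be found deterministically in $O(\log s)$ time on a priority CRCW PRAM with $O(s)$ processors and cells [AS87]. The rest of the plan requires only sorting and prefix sums. All numbers have $O(\ell)$ bits.

We convert this program to a Boolean circuit in the standard way. To simulate a PRAM step, sort the cells together with the memory requests by address, using Batcher's network [Bat68]. Serve each run of equal addresses by a prefix computation, and then sort back. The circuit has size $s\ell^{O(1)}$ and depth $\ell^{O(1)}$, and can be tabulated in $s\ell^{O(1)}$ time. Gates computing $(2a+b)\bmod\sigma$ assemble its output bits into digits.

The circuits of the other phases are complete binary trees, indexed as heaps. Only the tasks of the move phase need care. Consider member $j$ of the group in move $i$, where $0\le j<w_i$. Give it the index $(q,\tau)$, where

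$$q=\lfloor\lg i\rfloor,\qquad \tau=j2^q+i-2^q.$$

Since the sizes are sorted, $\tau<2^qw_i\le iw_i\le W$. Also $(q,\tau)$ determines $(i,j)$ in constant time. We provide a constant number of tasks for every $q\le\lg(2s)$ and $\tau<\overline W$. A task that corresponds to no update has no destination. The updates of *size* and *big* are attached to member 0 of the responsible move. □

These phases meet the requirements of Section 3. In particular, in the move phase the destinations are distinct. Apart from its destination, a move task reads only data from earlier phases and the member list of a moved group, and a moved group is not a target.

### 4.5 Correctness

**Lemma 4.3.** *After batch $t$ commits, each of its requests is resolved. Each request in its forest $F$ is unresolved in version $t-1$. The sum of $W$ over all batches is at most $2\ell N$.*

*Proof.* A component of the multigraph with no large group becomes a single group. In any other component, every small group is moved to a large one. This proves the first claim. An edge of $F$ is not a loop after the large groups are identified, which proves the second. A unit moves only out of a small group, and each move at least doubles the size of its group. So it moves at most $\lceil\lg p^2\rceil\le2\ell$ times. □

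**Lemma 4.4.** *If* VIEW$(x)$ *returns $(a,v)$, then version $v$ was current at some moment during the call, and $a$ is the group of $x$ in that version.*

*Proof.* Let the call read version $v_0$ and then a label written by batch $t$. If $t\le v_0$, no batch after $t$ and up to $v_0$ moved $x$, since all those batches had committed before the label was read. If $t>v_0$, version $t-1\ge v_0$ was current at some moment between the two reads. The label gives the group of $x$ just before batch $t$. □

**Theorem 4.5.** *The algorithm is linearizable in every execution.*

*Proof.* Fix linearization points for the calls of TOP. At any moment, regard two elements as being in the same set if one of the following holds:

- they are in the same bottom tree;
- their roots are units in the same current group;
- their roots are units in large groups that are in the same set of TOP.

Three kinds of events change this partition.

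A link in Algorithm 2 attaches a tree of rank less than $h$, which is an entire set, to the set of the other argument. We linearize the UNITE there.

A commit merges exactly the sets joined by the edges of $F$. We linearize there the UNITEs that posted these edges. They are still in progress. Indeed, by Lemma 4.4 a UNITE leaves the loop of MIDDLE only after it is resolved, and by Lemma 4.3 these were not. If one of them later calls TOP, it passes two equal names, and the call changes no set.

A UNITE in TOP merges the sets of its caller's arguments, because units and large groups are permanent. We linearize each caller of TOP that is not already linearized at the linearization point of its call. This also makes the answers obtained from TOP correct.

Any other operation that returns true has found its arguments in one tree or one group. We linearize it at its return.

A SAMESET that returns false in Algorithm 2 is linearized at its last read of *node*$[y]$. At that moment $x$ and $y$ were distinct roots, and one of them had rank less than $h$.

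Finally, consider a SAMESET that returns false in MIDDLE. If it executed line 10, then in version $v$ the unit $x$ was in a small group not containing $y$. This holds because a group loses no members while it exists. If it executed line 12, then in version $v'\ge v$ the unit $y$ was in a small group and $x$ was in a large one. In either case we linearize it at a moment when that version was current. □

## 5 Analysis of the Work

By Lemmas 3.2 and 4.2, and since $\sigma\le p$, $s\le 4p$, and $W\le2sp^2$, we can fix $L=\ell^{O(1)}$ with $L\ge\ell$ so that:

(i) the tables for size $s$ can be built in $Ls$ time;

(ii) the bounds of Lemma 3.2 for the working phases of a batch, plus $2\ell$, sum to at most $L\sigma^2(s+W)$.

Let $k$ be the least positive integer with $2^k\ge p/L$. Let $1/\rho$ be the least power of two that is at least $32\Phi L\sigma^2$. Then $k\le\ell\le1/(2\rho)$ and $2^{k+1}\le4p$. All the tables can be built in $O(L2^k)=O(p)$ time.

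**Lemma 5.1.** *At most $U=\min\{m,np\}$ operations reach line 15 of* MIDDLE. *Hence at most $np$ batches get past their waiting phases.*

*Proof.* Such an operation is unresolved at some moment of its execution. It is therefore still in progress at the next commit that moves a group, or at the end of the execution if there is no such commit. Fewer than $n$ commits move a group, and at most $p$ operations are in progress at once. Each batch contains a request, and each operation posts at most one. □

Thus batch numbers fit in a word, and $n^{O(1)}$ cells suffice to give every phase its own wires.

Fix a blind scheduler. We cut off the execution after an arbitrary fixed number of steps, so that all expectations are finite. Our bounds do not depend on this number, and so they extend to the whole execution by monotone convergence.

A *pass* is an execution of line 15 of MIDDLE together with the following call of HELP, which may be unfinished. Let $I$ be the number of passes.

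An offer is *admitted* if the door is open and the guess $(\pi,e)$ equals its value. While the door is open, this has probability exactly $\rho$, given the revealed history. An admitted offer *collides* if its slot is occupied, and otherwise it posts its request.Let $S$ be the sum of the sizes of all batches that get past their waiting phases. If the door ends at a level $e>0$, add $2^{e+1}$ to $S$.

**Lemma 5.2.** *$\mathbb E[S]\le4\rho\,\mathbb E[I]$, and the expected number of collisions is at most $\rho\,\mathbb E[I]/2$.*

*Proof.* The expected number of admitted offers is at most $\rho\,\mathbb E[I]$.

Charge $2^{e+2}$ to an offer that raises the door from level $e$ to level $e+1$. The charges for reaching level $e\ge1$ sum to $2^{e+2}-4\ge2^{e+1}$, so the charges cover $S$. An admitted offer at level $e$ raises the door with probability $2^{-e}$. Its expected charge is therefore 4.

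For the second claim, let $j$ be the number of occupied slots in the current level, with $j=0$ while the door is shut. A buffer is emptied before it is reused, so every level starts with $j=0$. Also slot $2^e$ is empty as long as the door is at level $e$.

Put $M=2^e$. An admitted offer collides with probability $j/M$, increments $j$ with probability $(M-1-j)/M$, and resets $j$ to zero with probability $1/M$. Consider $j$ plus twice the number of collisions. An admitted offer increases this quantity in expectation by

$$\frac{2j+(M-1-j)-j}{M}<1,$$

and no other step increases it. Since $j\ge0$, the claim follows. □

Call a pass *productive* if its call of HELP is timely and does not end in a waiting phase with the door at level 0.

**Lemma 5.3.** *The expected number of productive passes is at most $L\sigma^2(\mathbb E[S]+2\ell N)$.*

*Proof.* A productive pass in a waiting phase ends that phase with probability at least $1/(2k)\ge1/(2\ell)$. Each waiting phase with such a pass corresponds to a term of $S$. For the working phases, apply Lemma 3.2 at the start of each. Now sum, using (ii) and Lemma 4.3. □

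It remains to bound the late calls. The point of the next proof is that an operation is either about to be resolved, or else has probability about $\rho$ per pass of posting one of at most $N$ useful requests.

**Lemma 5.4.** *$\mathbb E[I]=O(\Phi U+\ell L\sigma^2N)$.*

*Proof.* Consider the graph on the units that joins every currently resolved pair and every pair posted so far. An operation is *covered* if its two units are connected in this graph. Components of the graph only merge, so a covered operation stays covered. An operation that has posted its request is covered. We divide the passes into three types, according to the state just before line 15.

*Type 1: the door is open and the operation is not covered.* Such a pass makes an offer, which is admitted with probability $\rho$. An admitted offer of this type either collides or merges two components, and the latter happens at most $N$ times. By Lemma 5.2, the expected number of passes of type 1 is at most

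$$N/\rho+\mathbb E[I]/2.$$

*Type 2: the door is open and the operation is covered.* When an operation becomes covered, every posted request that has not been processed belongs to the first unfinished batch or to the next one. By Lemma 4.3, the operation is resolved within $2\Phi$ changes of *control*.

Consider a type 2 pass that is not the last pass of its operation. The operation is still unresolved when the pass ends, since otherwise the next iteration would leave the loop. The pass therefore does not end in a waiting phase with the door at level 0, because at such a time all posted requests have been processed. So if the pass is not productive, it is late, and *control* changes during it. It follows that each operation has at most $2\Phi+1$ unproductive passes of type 2.

*Type 3: the door is shut.* Consider a maximal period during which the door is shut. It contains at most $\Phi$ changes of *control*. Of the passes that one process begins in the period, all but the last end within it. Each of these is productive or late. So the period accounts for at most $(\Phi+1)p$ unproductive passes.

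Each such period contributes its own term $2^{k+1}\ge2p/L$ to $S$. Hence there are at most $(\Phi+1)LS/2\le\Phi LS$ unproductive passes of type 3.

Adding these bounds to that of Lemma 5.3 gives

$$\mathbb E[I]\le\frac N\rho+\frac{\mathbb E[I]}2+(2\Phi+1)U+2\Phi L\sigma^2\,\mathbb E[S]+2\ell L\sigma^2N.$$

By Lemma 5.2 and the choice of $\rho$,

$$2\Phi L\sigma^2\,\mathbb E[S]\le8\Phi L\sigma^2\rho\,\mathbb E[I]\le\mathbb E[I]/4.$$

Since $\Phi=O(\ell)$, we have $1/\rho=O(\ell L\sigma^2)$. Solving for $\mathbb E[I]$ gives the lemma. □

**Theorem 5.5.** *There is an absolute constant $c$ for which the following holds. For any $h$ and $\sigma$ as in Section 2 and any blind scheduler, the algorithm is wait-free in expectation. Its expected work on $m\ge n$ operations, including preprocessing, is*

$$O\left(m\left(\alpha\left(n,\frac mn\right)+h+\log\left(1+\frac{\log p}{\log\sigma}\right)\right)+\frac{n\sigma^2\ell^c}{2^h}\right).$$

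*Proof.* Preprocessing takes $O(n)$ time. The bottom tier does $O(m(h+1))$ work by Lemma 4.1. The middle tier does $O(m+I)$ work, which Lemma 5.4 and (2) bound as required.

If $n<p^2$, no group becomes large and TOP is never called. Otherwise TOP sees at most $n/p^2$ names. We may then apply Theorem 2.1 with $n'=\lfloor n/p\rfloor\ge p$. Since $n'p\le n\le m$, its work is $O(m\alpha(n,m/n))$.

The bottom and top tiers are bounded wait-free. Since $U\le np$, Lemma 5.4 bounds the expected number of passes in the entire execution by a function of $n$ and $p$, even if some processes are stopped. This gives wait-freedom in expectation. □

## 6 Choosing the Parameters

*Proof of Theorem 1.1.* Let $d=m/n\ge1$. Let $\sigma$ be the largest power of two not exceeding $\max\{2,\min\{p,d^{1/4}\}\}$, and let

$$h=\max\left\{0,\left\lceil\lg(\sigma^2\ell^c/d)\right\rceil\right\}.$$

The last term in Theorem 5.5 is then $O(m)$. Put $\lambda=\log(1+\log p/\log\sigma)$. Since $\log\sigma=\Theta(\min\{\log p,\log(d+1)\})$,

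$$\lambda=O\left(1+\log\left(1+\frac{\log p}{\log(d+1)}\right)\right).$$

It remains to show that $h=O(\lambda)$. Suppose $h>0$. Then $d<\sigma^2\ell^c\le4\sqrt d\,\ell^c$, so $d$ and $\sigma$ are both $\ell^{O(1)}$. Hence $h=O(\log\ell)$ and $\lambda=\Omega(\log\ell)$. Theorems 4.5 and 5.5 now give the result. □

Two useful choices of the parameters do not require knowing $m$.

**Corollary 6.1.** *In the model of Section 2, each of the following bounds on expected work against a blind scheduler is attained by one algorithm for all $m\ge n$:*

(a) $O(m(\alpha(n,m/n)+\log\log(p+2)))$;

(b) $O(m\alpha(n,m/n)+np^{\varepsilon})$, *for any fixed $\varepsilon$ with $0<\varepsilon\le1$.*

*Proof.* For (a), take $\sigma=2$ and $h=\lceil c\lg\ell\rceil$. For (b), take $h=0$ and let $\sigma$ be the largest power of two not exceeding $\max\{2,p^{\varepsilon/3}\}$. □

## 7 Remarks

The logarithmic lower bounds for the algorithms of [JT16], and for symmetric algorithms [JT21], make many processes execute the same instructions in lockstep. Our processes avoid this by making independent guesses. The blindness of the scheduler is essential to our analysis. A scheduler that saw the chosen rules could delay every process holding a useful one, and Lemma 3.2 would fail.

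We measure work as in [AW91, JT16], with no charge for contention. The algorithm has heavily shared cells, large constants, and a large address space, and we do not propose it for practical use.

We leave two problems open. The first is whether the bound of Theorem 1.1 can be attained with single-word CAS. Our gates need DCAS to carry a value from one cell to another without a read.

The second is whether the $\log\log p$ term is necessary when $m$ is close to $n$. We have no matching lower bound. Once $m/n$ exceeds a fixed power of $\log p$, we can take $h=0$, and the only overhead left is the packing of digits into words.
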